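# The Price of Policy Switches for Unprojected Linear TD(0): A Tight Curvature-Free Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a fixed policy, the iterates of unprojected linear TD(0) stay in a ball whose radius does not depend on the curvature (Lee and Orabona, 2026). We determine what happens to this radius when the policy changes and the iterate is carried over. The trajectory is divided into phases, and the policy and length of each phase are chosen adaptively at its start. Every policy has mixing time at most $\tau$, and $R$ bounds the TD fixed points, the initial iterate and the reward scale. With the stepsize of Lee and Orabona, we prove that, with high probability and for all $K$ at once, the iterates of the first $K$ phases have norm $\mathcal O(\rho_KR)$, where
$$\rho_K=\min\Big\{K,\ \sqrt{\tau K},\ \frac{\sqrt K}{(1-\gamma)^{1/4}}\Big\}.$$
The robust and fast rates of Polyak–Ruppert averaging hold in phase $K$ with an extra factor $\rho_K^2$. These bounds are tight up to absolute constants for all $\gamma\ge1/2$, $\tau\ge4$ and $K\ge3$. They are attained by greedy policy updates, made at suitably chosen times, on an MDP with three features in which *every* stationary policy has a fixed point of norm at most $R$. The lower bound holds for every deterministic non-increasing Robbins–Monro stepsize.

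## 1 Introduction

Temporal-difference (TD) learning is often run as a critic. An actor revises the policy from time to time, and TD continues from its current weights. The size of a TD update grows with the size of the weights, so an analysis has to keep the weights bounded. When the policy changes, this is usually done with a projection or with a uniform lower bound on the curvature $\omega$ of the mean dynamics.

For one policy, neither is needed. Lee and Orabona (2026) showed that a stepsize of order $1/(\tau\sqrt t\log t)$ keeps the iterates within a constant multiple of $\max\{\|\theta_0\|,\|\theta^*\|,r_\infty/\phi_\infty\}$, with high probability and however small $\omega$ is. In effect, the fixed point supplies the radius that a projection would have imposed. This suggests a question.

> If the fixed points of *all* policies lie in a ball of radius $R$, does a critic that follows changing policies stay within $\mathcal O(R)$? If not, how far can $K$ policies take it?

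**The cost of switching.** The critic need not stay within $\mathcal O(R)$. Let $N=\min\{\tau,(1-\gamma)^{-1/2}\}$. For uniformly mixing policies, and phases whose lengths are fixed at their start, the worst-case radius is of order $R\min\{K,\sqrt{NK}\}$.

- The upper bound holds for every such actor, including one that switches at each step. It uses no lower bound on the curvature and no continuity of the policy sequence. For $K=1$ it recovers the radius and both rates of Lee and Orabona, up to constants.
- The lower bound, for $\gamma\ge1/2$, $\tau\ge4$ and $K\ge3$, is attained by a greedy actor with suitable update times. In this example the critic evaluates the last policy with an error $\Omega(\min\{K^2,NK\})$ times the guarantee of a critic reset to zero. A variant has arbitrarily small policy changes.

**Our approach: a comparator that returns to the origin.** Applying the single-policy theorem phase by phase gives a radius exponential in $K$. Even without noise, the triangle inequality gives only $\mathcal O(KR)$. We measure the distance to a moving comparator instead. In each phase it leaves the origin, approaches the current fixed point, and returns before the next switch. If it moves $N$ times faster than the gradient flow of the TD potential, a round trip costs $\mathcal O(NR^2)$ in squared distance, however large the iterate is. A finite-horizon Poisson equation then controls the Markov noise across all switches.

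## 2 Related Work

Tsitsiklis and Van Roy (1997) proved that linear TD converges under a fixed policy. Bhandari et al. (2018) obtained robust and fast rates under Markovian sampling, using a projection. Lee and Orabona (2025, 2026) removed the projection without using curvature, first in expectation and then with high probability. The second paper is the closest to ours. We use its stepsize, its self-bounding induction, and its way of deriving the fast rate from the averaged update. Kobeissi and Berthier (2026) give fast rates that are robust to conditioning, for i.i.d. samples. All of these works treat one policy.

Oscillation under greedy policy updates is classical (Bertsekas and Tsitsiklis, 1996). Gordon (2001) showed convergence to a bounded region, and Zhang et al. (2023) gave rates for projected SARSA. Meyn (2024) and Liu et al. (2025) proved that unprojected linear Q-learning is bounded under suitable exploration, using a strictly negative drift. Actor–critic analyses such as Wu et al. (2020) assume uniform curvature and project the critic. Khodadadian (2026) tracks drifting affine fixed points, with an application to synchronous tabular TD. We know of no earlier sharp bound on the iterates in terms of the size of the fixed points and the number of switches.

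Several of our tools are borrowed. The potential is due to Ollivier (2018) and Liu and Olshevsky (2021). Pathwise analysis of TD goes back to Schapire and Warmuth (1996), and Poisson equations are standard in stochastic approximation (Benveniste et al., 1990). Moving comparators come from dynamic regret (Zinkevich, 2003). Ours is modeled on the semigroup lifting used in parabolic trace theorems (Lions and Magenes, 1972). Lemma 3.2 is a sector condition in the sense of Kato (1966). Its proof uses a comparison between mixing time and the singular values of $I-P$, as in Chatterjee (2023).

## 3 Setting and Assumptions

Consider a finite MDP with discount $\gamma\in[0,1)$ and rewards $|r(s,s')|\le r_\infty$. The features satisfy $\|\phi(s)\|\le\phi_\infty$, the feature matrix $\Phi$ has full column rank, and $V_\theta=\Phi\theta$. Unmarked norms are Euclidean. With $Z_t=(s_t,s_{t+1})$, unprojected TD(0) is
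$$\theta_{t+1}=\theta_t+\eta_t\,g(\theta_t,Z_t),\qquad g(\theta,(s,s'))=\big(r(s,s')+\gamma V_\theta(s')-V_\theta(s)\big)\phi(s).$$

For a stationary policy $\mu$ with irreducible transition matrix $P_\mu$, let $\pi_\mu$ be the stationary law and $D_\mu=\operatorname{diag}(\pi_\mu)$. The stationary mean of $g(\theta,\cdot)$ is
$$\bar g_\mu(\theta)=-A_\mu(\theta-\theta_\mu^*),\qquad A_\mu=\Phi^\top D_\mu(I-\gamma P_\mu)\Phi,$$
where $\theta^*_\mu$ is the TD fixed point. Put $G_\mu=(A_\mu+A_\mu^\top)/2$. With $e=\theta-\theta_\mu^*$, the TD potential is
$$f_\mu(\theta)=(1-\gamma)\|\Phi e\|_{D_\mu}^2+\gamma\|\Phi e\|_{\rm Dir}^2=\|e\|_{G_\mu}^2=-\langle\bar g_\mu(\theta),e\rangle, \tag{1}$$
where $\|v\|_{\rm Dir}^2=\frac12\sum_{s,s'}\pi_\mu(s)P_\mu(s,s')(v(s)-v(s'))^2$. The curvature is $\omega_\mu=\lambda_{\min}(G_\mu)\ge(1-\gamma)\lambda_{\min}(\Phi^\top D_\mu\Phi)$.

**Assumption 3.1 (Uniform mixing and bounded fixed points).** $\Pi$ is a set of stationary policies whose chains are irreducible and aperiodic. There are $\tau\ge1$ and $R>0$ such that, for all $\mu\in\Pi$ and $j\ge0$,
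$$\max_s\|P_\mu^j(s,\cdot)-\pi_\mu\|_{\rm TV}\le4\cdot2^{-j/\tau},\qquad \max\Big\{\|\theta_0\|,\ \|\theta_\mu^*\|,\ \frac{r_\infty}{\phi_\infty}\Big\}\le R.$$

The mixing inequality is implied by the same inequality for the chain $(Z_t)$, which is the form used by Lee and Orabona (2026).

**Phases.** Let $t_1=0$. At time $t_k$, the actor chooses a policy $\mu_k\in\Pi$ and the next switching time $t_{k+1}\in\{t_k+1,t_k+2,\dots\}\cup\{\infty\}$. Both may depend arbitrarily on the past. Write $k(t)=k$ for $t_k\le t<t_{k+1}$. Let $\mathcal F_t$ contain the states and choices up to and including time $t$. Given $\mathcal F_t$, the state $s_{t+1}$ has law $P_{\mu_{k(t)}}(s_t,\cdot)$. The state, iterate and stepsize are never reset. We abbreviate the subscript $\mu_k$ to $k$.

**Averages.** TD uses every sample, but we omit the first few iterates of each phase from the average. Set
$$m_k=\lceil\tau\log_2k\rceil,\qquad b_k=\min\{t_k+m_k,\,t_{k+1}\},\qquad J_k=\{t:b_k\le t<t_{k+1}\}.$$
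Nothing is omitted in the first phase. For finite $T$ with $b_k<T\le t_{k+1}$, define
$$S_{k,T}=\sum_{t=b_k}^{T-1}\eta_t,\qquad\bar\theta_{k,T}=\frac1{S_{k,T}}\sum_{t=b_k}^{T-1}\eta_t\theta_t .$$

**The growth factor.** Throughout,
$$N=\min\{\tau,(1-\gamma)^{-1/2}\},\qquad\rho_k=\min\{k,\sqrt{Nk}\}.$$
The number $N$ limits how much the mean dynamics can rotate relative to how much they dissipate.

**Lemma 3.2 (Sector condition).** *Under Assumption 3.1, $|x^\top A_\mu y|\le29N\|x\|_{G_\mu}\|y\|_{G_\mu}$ for all $\mu\in\Pi$ and all vectors $x,y$.*

The proof is in Appendix A. The letter $C$ denotes absolute constants that may change from line to line.

## 4 Main Results

We first bound the iterates, then derive the rates, and then show that both results are tight.

### 4.1 High-Probability Radius under Policy Switches

**Theorem 4.1 (Radius).** *There are absolute constants $c_0,C$ for which the following holds. Let Assumption 3.1 hold, let the phases be chosen as in Section 3, and fix $\delta\in(0,1)$. Let $(\eta_t)$ be deterministic, positive and non-increasing, with*
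$$\eta_t\le\frac1{c\,\tau\phi_\infty^2\sqrt{t+1}\,\log(t+3)},\qquad c\ge c_0\sqrt{\log(4/\delta)}. \tag{2}$$
*Then, with probability at least $1-\delta$, every phase index $K$ satisfies*
$$\sup_{t\le t_{K+1}}\|\theta_t\|\le C\rho_KR,\qquad\sum_{k\le K}\sum_{t\in J_k}\eta_tf_k(\theta_t)\le C\rho_K^2R^2. \tag{3}$$

The complete proof is in Appendix B.

**Proof sketch.** Consider first the mean flow $\dot\theta=-A(\theta-\theta^*)$ in one phase, and a comparator $u=\theta^*+w$. Young's inequality and Lemma 3.2 give
$$\frac{d}{d\sigma}\|\theta-u\|^2\lesssim N^2\|w\|_G^2+\|\dot w\|_{G^{-1}}^2 .$$
Take $w=-e^{-v\ell G}\theta^*$, where $v>0$ is a speed and $\ell$ is the time to the nearer end of the phase. Then $u=0$ at both ends. The right-hand side integrates to at most $(N^2/v+v)R^2$, whatever the spectrum of $G$ and the length of the phase. With $v=N$, each phase adds $\mathcal O(NR^2)$ to $\|\theta\|^2$.

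With Markov noise, the usual Poisson decomposition leaves a term of size $\tau\eta_{t_k}\|\theta_{t_k}\|^2$ at each switch, and $\sum_k\eta_{t_k}$ may diverge. We avoid this term in two steps. First, along any trajectory, the quadratic part of $\langle\theta,g(\theta,Z)\rangle$ is nonpositive up to a telescoping term. So the first $m_k$ steps of a phase have a cost that is only *linear* in $\|\theta\|$. Second, we solve the Poisson equation only over $J_k$. Its solution vanishes at the end of the phase and gains a factor $1/k$ at the start, which makes the boundary terms summable.

The proof uses $N$ only through Lemma 3.2 and $1\le N\le\tau$. If all chains are reversible, then $A_\mu=G_\mu$, and the theorem holds with $\rho_K=\sqrt K$.

### 4.2 Robust and Fast Rates in Every Phase

**Theorem 4.2 (Rates).** *Under the hypotheses of Theorem 4.1, with probability at least $1-\delta$, both (3) and the following bound hold for every $K$ and every finite $T$ with $b_K<T\le t_{K+1}$:*
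$$f_K(\bar\theta_{K,T})\le C\rho_K^2R^2\min\Big\{\frac1{S_{K,T}},\ \frac1{\omega_KS_{K,T}^2}\Big\}. \tag{4}$$

If the stepsize equals its bound in (2) and $b_K\le T/2$, this reads
$$f_K(\bar\theta_{K,T})=\widetilde{\mathcal O}\Big(\rho_K^2R^2\min\Big\{\frac{\tau\phi_\infty^2}{\sqrt T},\ \frac{\tau^2\phi_\infty^4}{\omega_KT}\Big\}\Big).$$
Only the curvature of the current policy appears. Both rates follow from the single estimate $\|\bar g_K(\bar\theta_{K,T})\|\le C\rho_KR/S_{K,T}$, proved in Appendix B.

### 4.3 A Matching Lower Bound for a Greedy Actor

A policy is *greedy* for $\theta$ if at every state it maximizes $\sum_{s'}P(s'\mid s,a)\big(r(s,s')+\gamma V_\theta(s')\big)$.

**Theorem 4.3 (Tightness).** *There is an absolute constant $c_1>0$ for which the following holds. For every $\gamma\in[1/2,1)$, $\tau\ge4$ and $K\ge3$, there is an MDP with three features in which one state has two actions and all other states have one. It satisfies Assumption 3.1 with $\Pi$ the set of all stationary policies, $\phi_\infty=1$, $\theta_0=0$ and $R=2$, and it has the following property.*

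*Let $\delta\in(0,1)$. Let $(\eta_t)$ be deterministic, positive and non-increasing, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. There are a policy $\mu_1$ and deterministic times $t_2<\dots<t_K<T$ such that, if $\mu_k$ is greedy for $\theta_{t_k}$ for $2\le k\le K$ and $t_{K+1}=\infty$, then with probability at least $1-\delta$,*
$$\|\theta_{t_K}\|\ge c_1\rho_KR,\qquad f_K(\bar\theta_{K,T})\ge\frac{c_1\rho_K^2R^2}{S_{K,T}},\qquad\frac18\le\omega_KS_{K,T}\le\frac12 .$$

Thus the radius in (3) and both terms of (4) are attained. By convexity of $f_K$, so is the cumulative bound in (3).

**Proof sketch.** Two coordinates of the iterate form a rotation that loses a fraction of order $1/n$ of its amplitude per turn, where $n\asymp\min\{K,N\}$. The actor is consulted after each half turn. The greedy choice always moves the center of rotation away from the iterate, so the amplitude builds up to order $n$.

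The third coordinate is driven by the product of the chosen action and the off-axis part of the rotation. This product vanishes at every fixed point, but it is nonnegative throughout the oscillation. A feature of size about $K^{-1/2}$ accumulates it to order $\sqrt{nK}$, and then forgets it only slowly. Appendix C gives the details.

Making the actor move slowly does not prevent this growth.

**Corollary 4.4 (Small policy changes).** *For every $\xi\in(0,1)$, Theorem 4.3 also holds, with a smaller absolute constant $c_1$, for an MDP with three actions at the decision state and an actor that alternates between two fixed policies instead of acting greedily. The action distributions of these policies differ by at most $\xi$ in total variation.*

## 5 Comparison with Previous Results

| Work | Policies | No projection | Size of the iterates |
|---|---|---|---|
| Bhandari et al. (2018), Markovian data | one | ✗ | imposed |
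| Lee and Orabona (2025, 2026) | one | ✓ | $\mathcal O(R)$, curvature-free |
| Zhang et al. (2023), SARSA | changing | ✗ | imposed |
| Liu et al. (2025), Q-learning | changing | ✓ | problem-dependent constant |
| This paper | $K$ phases | ✓ | worst case $\Theta(\rho_KR)$, curvature-free |

**Drift-based bounds.** These bounds do not grow with $K$, so on a fixed problem they eventually improve on (3). Theorem 4.3 shows that, for the critic studied here, no bound uniform in $K$ can depend only on $R$, $\tau$, $\gamma$ and the size of the MDP. For $\gamma=1/2$ and $\tau=4$, our MDP has 31 states for every $K$, all its policies have $\omega\asymp1/K$, and the iterate reaches order $R/\sqrt\omega$.

**Resetting the critic.** Suppose that (2) holds and that the critic of Theorem 4.3 is reset to zero at time $b_K$. The one-phase case of (4) then bounds its error on the same samples by $CR^2/S_{K,T}$. Keeping the old weights therefore loses a factor $\Omega(\rho_K^2)$. By (3), the cumulative potential *per phase* loses at most a factor $\mathcal O(\min\{K,N\})$. Harmful warm starts and growing weights are reported for neural networks (Ash and Adams, 2020; Dohare et al., 2024). Here they occur with three fixed linear features, although the mechanism need not be the same.

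## 6 Conclusion

The curvature-free stability of unprojected TD(0) degrades with the number of policies: linearly for the first $N$, and as $\sqrt{NK}$ afterwards. Our upper bound requires the length of each phase to be fixed at its start. Our lower bound uses a long first phase, update times tuned to the MDP, and features that do not represent the value function exactly. We leave open whether the same law holds when phases end at arbitrary stopping times, or when all value functions are representable.

## Appendix A: Three Lemmas

In Appendices A and B we take $\phi_\infty=R=1$. This loses no generality: replace $(\phi,\theta,r,\eta)$ by $(\phi/\phi_\infty,\ \theta/R,\ r/(\phi_\infty R),\ \eta\phi_\infty^2)$. Then $\|G_\mu\|\le2$, $\|g(\theta,Z)\|\le1+2\|\theta\|$, and $g$ is $2$-Lipschitz in $\theta$.

### A.1 Proof of Lemma 3.2

Drop the subscript $\mu$, and let $v=\Phi x$ and $w=\Phi y$. Let $v_0$ be $v$ minus its stationary mean. Since $(I-P)w$ has mean zero,
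$$x^\top Ay=(1-\gamma)\langle v,w\rangle_D+\gamma\langle v_0,(I-P)w\rangle_D .$$
By (1), the first term is at most $\|x\|_G\|y\|_G$ in absolute value. Jensen's inequality gives $\|(I-P)w\|_D\le\sqrt2\|w\|_{\rm Dir}$. So the second term is at most $\sqrt{2\gamma}\,\|v_0\|_D\|y\|_G$ in absolute value.

We bound $\|v_0\|_D$ in two ways. First, $\|v_0\|_D\le\|v\|_D\le(1-\gamma)^{-1/2}\|x\|_G$.

Second, take $j=\lceil6\tau\rceil\le7\tau$. The operator $P^j-\mathbf 1\pi_\mu^\top$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(\pi_\mu)$. By interpolation, its norm on $L^2(\pi_\mu)$ is at most $1/2$. Since $P$ is a contraction on $L^2(\pi_\mu)$,
$$\|v_0\|_D\le2\|(I-P^j)v\|_D\le2j\|(I-P)v\|_D\le14\sqrt2\,\tau\|v\|_{\rm Dir}.$$
The two bounds give $\sqrt{2\gamma}\,\|v_0\|_D\le28N\|x\|_G$. The lemma follows because $N\ge1$. ∎

### A.2 A finite-horizon Poisson equation

Write $\chi_t=\mathbf 1\{t\in J_{k(t)}\}$ and $\bar\eta=\tau(\sum_t\eta_t^2)^{1/2}$. We use the following inequality of Pinelis (1994, Theorem 3.5). If $(W_T)$ is a martingale in a Hilbert space with $W_0=0$ and $\|W_{t+1}-W_t\|\le a_t$ for constants $a_t$, then
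$$\Pr\Big(\sup_T\|W_T\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ta_t^2}\Big).$$

**Lemma A.1.** *Let $(\eta_t)$ be deterministic, positive and non-increasing, with $\bar\eta\le1$. Let $T_{\rm exit}$ be a stopping time, and let $0<H_1\le H_2\le\cdots$ be constants. Let $h_t$ be $\mathcal F_t$-measurable functions from pairs of states to a Euclidean space, with mean zero under the stationary transition law of $\mu_{k(t)}$. Suppose that for all $t<T_{\rm exit}$,*
$$\|h_t\|_\infty\le H_{k(t)},\qquad\text{and}\qquad\|h_t-h_{t-1}\|_\infty\le\tau\eta_{t-1}H_{k(t)}\ \text{ if }t\ge1\text{ and }k(t-1)=k(t).$$
*Then, with probability at least $1-\delta/2$, every finite $T$ with $1\le T\le T_{\rm exit}$ satisfies*
$$\Big\|\sum_{t<T}\chi_t\eta_th_t(Z_t)\Big\|\le C\bar\eta\sqrt{\log(4/\delta)}\,H_{k(T-1)}.$$

*Proof.* For a function $h$ that is centered under $\mu_k$, put $\tilde h(s)=\sum_{s'}P_k(s,s')h(s,s')$. For $t_k\le t\le t_{k+1}$, define
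$$U_t^k[h]=\sum_{j\in J_k,\ j\ge t}\eta_jP_k^{\,j-t}\tilde h .$$
Mixing gives $\|P_k^i\tilde h\|_\infty\le8\cdot2^{-i/\tau}\|h\|_\infty$. Also, $\sum_{i\ge m}2^{-i/\tau}\le2\tau2^{-m/\tau}$ and $2^{-m_k/\tau}\le1/k$. Hence
$$\|U^k_t[h]\|_\infty\le16\tau\eta_t\|h\|_\infty,\qquad\|U^k_{t_k}[h]\|_\infty\le\frac{16\tau\eta_{t_k}}k\|h\|_\infty,\qquad U^k_{t_{k+1}}[h]=0. \tag{5}$$

For $k=k(t)$, we have $U_t^k[h]=\chi_t\eta_t\tilde h+P_kU^k_{t+1}[h]$. Both $P_k$ and $J_k$ are known at time $t$. Therefore
$$X_t=\chi_t\eta_th_t(Z_t)+U^k_{t+1}[h_t](s_{t+1})-U^k_t[h_t](s_t)$$
has conditional mean zero given $\mathcal F_t$. For $t<T_{\rm exit}$, it satisfies $\|X_t\|\le33\tau\eta_tH_{k(t)}$. Summing phase by phase, with $K=k(T-1)$, gives
$$\sum_{t<T}\chi_t\eta_th_t(Z_t)=\sum_{t<T}X_t+\sum_{k\le K}U^k_{t_k}[h_{t_k}](s_{t_k})+\sum_{\substack{1\le t<T\\k(t-1)=k(t)}}U_t^{k(t)}[h_t-h_{t-1}](s_t)-U^K_T[h_{T-1}](s_T).$$
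By (5) and Cauchy–Schwarz, the last three terms have total norm at most
$$16H_K\Big(\sum_{k\le K}\frac{\tau\eta_{t_k}}k+\bar\eta^2+\bar\eta\Big)\le C\bar\eta H_K.$$

Apply Pinelis' inequality to $W_T=\sum_{t<T}\mathbf 1\{t<T_{\rm exit}\}X_t/H_{k(t)}$. With probability at least $1-\delta/2$, we get $\sup_T\|W_T\|\le33\bar\eta\sqrt{2\log(4/\delta)}$. Since $H_{k(t)}$ is non-decreasing in $t$, summation by parts gives $\|\sum_{t<T}X_t\|\le2H_K\sup_t\|W_t\|$ for $T\le T_{\rm exit}$. ∎

### A.3 The comparator

For $t$ in phase $k$, define
$$u_t=\begin{cases}\theta_k^*,&k\le N,\\ 0,&k>N,\ t\notin J_k,\\ (I-e^{-N\ell_tG_k})\theta_k^*,&k>N,\ t\in J_k,\end{cases}\qquad \ell_t=\min\Big\{\sum_{b_k\le j<t}\eta_j,\ \sum_{t\le j<t_{k+1}}\eta_j\Big\}.$$
Let $\Delta u_t=u_{t+1}-u_t$. The vector $u_t$ is $\mathcal F_t$-measurable, and $\|u_t\|\le1$.

For $k>N$, the third formula gives $0$ at $t=b_k$ and at $t=t_{k+1}$, where it agrees with the definition for the next phase. In particular, $\Delta u_t=0$ for $t_k\le t<b_k$.

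**Lemma A.2.** *Let $(\eta_t)$ be positive and non-increasing with $N\eta_0\le1/8$, and let $k>N$. Then $\|\Delta u_t\|\le2N\eta_t$ for $t\in J_k$. Moreover, there are $\psi_t\ge0$ with $\sum_{t\in J_k}\psi_t\le CN$ such that, for all $t\in J_k$ and all $\theta$,*
$$2\big\langle\theta-u_t,\ \eta_t\bar g_k(\theta)-\Delta u_t\big\rangle\le-\tfrac12\eta_tf_k(\theta)+\psi_t .$$

*Proof.* Write $A,G,\theta^*$ for $A_k,G_k,\theta_k^*$. Let $L=\sum_{t\in J_k}\eta_t$, which may be infinite, and let $\sigma_t=\sum_{b_k\le j<t}\eta_j$. Put
$$w(\sigma)=-e^{-N\min\{\sigma,L-\sigma\}G}\theta^*,\qquad w_t=w(\sigma_t)=u_t-\theta^*.$$
Almost everywhere, $w'=\pm NGw$. Thus $\|w'\|\le2N$, which proves the first claim. Next,
$$\int_0^L\|w\|_G^2\,d\sigma\le2\int_0^\infty\theta^{*\top}Ge^{-2N\sigma G}\theta^*\,d\sigma\le\frac1N .$$
For $\sigma\in[\sigma_t,\sigma_{t+1}]$, we have $\|w_t\|_G^2\le e^{4N\eta_t}\|w(\sigma)\|_G^2\le2\|w(\sigma)\|_G^2$. This and Cauchy–Schwarz give
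$$\sum_{t\in J_k}\eta_t\|w_t\|_G^2\le\frac2N,\qquad\sum_{t\in J_k}\frac{\|\Delta u_t\|^2_{G^{-1}}}{\eta_t}\le\int_0^L\|w'\|_{G^{-1}}^2\,d\sigma=N^2\int_0^L\|w\|_G^2\,d\sigma\le N. \tag{6}$$

Let $v=\theta-u_t$, so that $\bar g_k(\theta)=-A(v+w_t)$. By Young's inequality,
$$2\langle v,\eta_t\bar g_k(\theta)-\Delta u_t\rangle\le-\eta_t\|v\|_G^2+2\eta_t\|Aw_t\|_{G^{-1}}^2+\frac2{\eta_t}\|\Delta u_t\|_{G^{-1}}^2 .$$
Lemma 3.2 gives $\|Aw_t\|_{G^{-1}}\le29N\|w_t\|_G$. Also, $\|v\|_G^2\ge\frac12f_k(\theta)-\|w_t\|_G^2$. So we may take
$$\psi_t=\big(1+2(29N)^2\big)\eta_t\|w_t\|_G^2+\frac2{\eta_t}\|\Delta u_t\|_{G^{-1}}^2,$$
and (6) bounds the sum of these terms by $CN$. ∎

## Appendix B: Proofs of Theorems 4.1 and 4.2

We take $c_0\ge8$. Since $\sum_{t\ge0}(t+1)^{-1}\log^{-2}(t+3)\le4$, condition (2) gives $\bar\eta\le2/c\le1$ and $N\eta_0\le1/8$. For an absolute constant $\Lambda\ge2$ chosen below, put
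$$B_k=\Lambda\rho_k,\qquad T_{\rm exit}=\inf\{t:\|\theta_t\|>B_{k(t)}\}\ge1.$$
Until $\Lambda$ is chosen, the constants $C$ do not depend on it.

**Step 1: a pathwise correction.** Let $v_t=\theta_t-u_t$, and define
$$q_t(s,s')=\langle v_t,g(\theta_t,(s,s'))\rangle+\tfrac12V_{\theta_t}(s)^2-\tfrac12V_{\theta_t}(s')^2 .$$
Its stationary mean under $\mu_{k(t)}$ is $\langle v_t,\bar g_{k(t)}(\theta_t)\rangle$. Let $h_t$ be $q_t$ minus this mean.

Suppose that $t<T_{\rm exit}$ and $k=k(t)$. Then $\|v_t\|\le2B_k$ and $\|g(\theta_t,\cdot)\|_\infty\le3B_k$. Writing $x=V_{\theta_t}(s)$ and $y=V_{\theta_t}(s')$, we obtain the one-sided bound
$$q_t(s,s')=r(s,s')\,x+\Big(\gamma xy-\frac{x^2+y^2}2\Big)-\langle u_t,g(\theta_t,(s,s'))\rangle\le4B_k, \tag{7}$$
because the term in parentheses is nonpositive.

As a function of $(\theta_t,u_t)$ on $\{\|\theta\|\le B_k,\ \|u\|\le1\}$, $q_t$ is bounded by $CB_k^2$ and is $CB_k$-Lipschitz. Within a phase, $\|\theta_t-\theta_{t-1}\|\le3B_k\eta_{t-1}$ and $\|u_t-u_{t-1}\|\le2\tau\eta_{t-1}$. Hence Lemma A.1 applies to $h_t$ with $H_k=CB_k^2$. We work on the resulting event, which has probability at least $1-\delta/2$.

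**Step 2: expanding the distance.** Fix a finite $T$ with $1\le T\le T_{\rm exit}$. Let $K=k(T-1)$ and $B=B_K$. Expanding $v_{t+1}=v_t+\eta_tg(\theta_t,Z_t)-\Delta u_t$ gives
$$\|v_T\|^2=\|v_0\|^2+E_1+E_2+E_3+E_4+E_5,$$
where, with all sums over $t<T$,
$$E_1=\sum\eta_t\big(V_{\theta_t}(s_{t+1})^2-V_{\theta_t}(s_t)^2\big),\qquad E_2=2\sum(1-\chi_t)\eta_tq_t(Z_t),\qquad E_3=2\sum\chi_t\eta_th_t(Z_t),$$
$$E_4=2\sum\big\langle v_t,\ \chi_t\eta_t\bar g_{k(t)}(\theta_t)-\Delta u_t\big\rangle,\qquad E_5=\sum\|\eta_tg(\theta_t,Z_t)-\Delta u_t\|^2 .$$

*The telescoping term.* For $1\le t<T$, we have $|V_{\theta_{t-1}}(s_t)^2-V_{\theta_t}(s_t)^2|\le6B^2\eta_{t-1}$. Summation by parts, which is unaffected by the switches, gives
$$E_1\le\Big(\eta_0+6\sum_t\eta_t^2\Big)B^2\le CB^2/c.$$

*The first steps of each phase.* By (7), (2) and $t_k\ge k-1$,
$$E_2\le8B\sum_{k\le K}m_k\eta_{t_k}\le\frac{8B}c\sum_{k\le K}\frac{1+\log_2k}{\sqrt k\,\log(k+2)}\le\frac{CB\sqrt K}c\le\frac{CB^2}c .$$

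*The Markov noise.* Lemma A.1 gives $E_3\le CB^2\sqrt{\log(4/\delta)}/c$.

*The drift.* In a phase $k\le N$, we have $\langle v_t,\bar g_k(\theta_t)\rangle=-f_k(\theta_t)$. The comparator moves only at the last step of such a phase, and by at most $2$. This costs at most $8B_k=8\Lambda k$. In a phase $k>N$, the terms with $t\notin J_k$ vanish, and Lemma A.2 bounds the others. Both $\sum_{k\le\min\{K,N\}}k$ and $N\cdot\#\{k:N<k\le K\}$ are at most $\rho_K^2$. Therefore
$$E_4\le-\frac12\sum_{t<T}\chi_t\eta_tf_{k(t)}(\theta_t)+C\Lambda\rho_K^2 .$$

*The squared increments.* The same description of $\Delta u_t$ gives
$$E_5\le18\bar\eta^2B^2+8K+8\bar\eta^2\le CB^2/c+C\rho_K^2.$$

**Step 3: closing the bootstrap.** Since $\|v_0\|\le2$, there is an absolute constant $C_1\ge1$ such that
$$\|v_T\|^2+\frac12\sum_{t<T}\chi_t\eta_tf_{k(t)}(\theta_t)\le C_1\rho_K^2\Big(\Lambda+\frac{\Lambda^2\sqrt{\log(4/\delta)}}c\Big). \tag{8}$$
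Choose $\Lambda=c_0=8C_1$. The right-hand side is then at most $B_K^2/4$, so
$$\|\theta_T\|\le B_K/2+1\le B_K\le B_{k(T)}.$$
Thus $T\ne T_{\rm exit}$, and hence $T_{\rm exit}=\infty$. So (8) and the last display hold for every $T\ge1$, which proves (3). ∎

**Proof of Theorem 4.2.** Apply Lemma A.1 a second time, to $h'_t=g(\theta_t,\cdot)-\bar g_{k(t)}(\theta_t)$, with $H_k=12B_k$ and the same stopping time. Both events hold together with probability at least $1-\delta$. Because $\bar g_K$ is affine,
$$S_{K,T}\,\bar g_K(\bar\theta_{K,T})=\theta_T-\theta_{b_K}-\sum_{t=b_K}^{T-1}\eta_th_t'(Z_t).$$
The last sum is the difference of two partial sums controlled by Lemma A.1. Hence $\|\bar g_K(\bar\theta_{K,T})\|\le C\rho_K/S_{K,T}$.

Let $e=\bar\theta_{K,T}-\theta_K^*$. By (1), $f_K(\bar\theta_{K,T})\le C\rho_K\|e\|/S_{K,T}$. The bound $\|e\|\le C\rho_K$ gives the robust rate. The bound $\|e\|^2\le f_K(\bar\theta_{K,T})/\omega_K$ gives the fast rate. ∎

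## Appendix C: Proofs of Theorem 4.3 and Corollary 4.4

### C.1 The MDP

Set
$$M=K-2,\qquad n=\max\{4,\lfloor\min\{M,N\}\rfloor\},\qquad\kappa=\frac1{\sqrt n},\qquad\epsilon=\frac1{2\sqrt M},\qquad\zeta=e^{2\pi i/n}.$$
These choices give
$$n\le\tau,\qquad n\le4M,\qquad(1-\gamma)n^2\le16,\qquad nM\ge\rho_K^2/18. \tag{9}$$
Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and write $\theta=(z,x)$.

The only decision state is a hub $o$, with $\phi(o)=0$ and actions $a\in\{-1,+1\}$. The chain stays at the hub with probability $1-1/(2n)$. Otherwise it starts an excursion. The excursion has a sign $p$, equal to $a$ with probability $3/4$ and to $-a$ with probability $1/4$. Independently, it has one of the following six types, chosen uniformly.

| Type | Features of its successive states |
|---|---|
| loop $l$, for $l=0,1,2,3$ | $(i^ly_j,0)$ for $j=1,\dots,n-1$, where $y_j=(1-\zeta^j)/2$ |
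| signal | $(-p\kappa,0)$ |
| pump | $(0,\epsilon)$, then $(ip\kappa,0)$ |

Each pair of a sign and a type has its own states. The excursion visits them in order and then returns to the hub. Transitions from the hub have reward zero. A transition from a state of sign $p$ has reward
$$r(s,s')=\langle\phi(s)-\gamma\phi(s'),(p,0)\rangle.$$
Thus $\|\phi\|\le1$, $|r|\le2$, and $\Phi$ has rank three.

Every stationary policy gives an irreducible and aperiodic chain. From any state, the chain reaches the hub within $n-1$ steps, so $P_\mu^n(s,o)\ge(1-\frac1{2n})^n\ge\frac12$. By Doeblin's coupling, the distance to stationarity after $j$ steps is at most $2^{-\lfloor j/n\rfloor}\le2\cdot2^{-j/\tau}$.

### C.2 Mean dynamics and fixed points

A policy affects the chain only through the mean sign $\bar p\in[-\frac12,\frac12]$ of an excursion. Each state of sign $p$ has stationary probability $\nu(1+p\bar p)/2$, where $\nu=\pi_\mu(o)/(12n)$. The number $\nu$ does not depend on $\mu$, because the length of an excursion does not depend on its sign.

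The TD update is zero at the hub. At a state of sign $p$, it equals $-\phi(s)\langle\phi(s)-\gamma\phi(s'),(z-p,x)\rangle$. We sum it over all states of sign $p$.

For complex numbers $y,y',w$, we have $\sum_{l=0}^3i^ly\operatorname{Re}(\overline{i^ly'}\,w)=2y\overline{y'}w$. Since $y_0=y_n=0$, the four loops contribute $(-\lambda_0(z-p),0)$, where
$$\lambda_0=2\sum_{j=0}^{n-1}y_j\,\overline{(y_j-\gamma y_{j+1})}=n-\frac{\gamma n}2(1+\bar\zeta).$$
The signal state and the second pump state together contribute $(-\kappa^2(z-p),0)$. The first pump state contributes $(0,-\epsilon^2x+\gamma\epsilon\kappa p\operatorname{Im}z)$. Hence
$$\bar g_\mu(z,x)=\nu\big(-\lambda(z-\bar p),\ -\epsilon^2x+\gamma\epsilon\kappa\,\bar p\operatorname{Im}z\big),\qquad\lambda=\lambda_0+\kappa^2=\alpha+i\beta. \tag{10}$$
By (9) and $\gamma\ge1/2$,
$$\alpha=n(1-\gamma)+\frac{\gamma n}2\Big(1-\cos\frac{2\pi}n\Big)+\frac1n\in\Big[\frac1n,\frac{27}n\Big],\qquad\beta=\frac{\gamma n}2\sin\frac{2\pi}n\in[1,\pi].$$

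It follows that $\theta^*_\mu=(\bar p,0)$ for every stationary policy. So Assumption 3.1 holds with $R=2$.

Since $\epsilon^2\le\kappa^2\le\alpha$ and $|\bar p|\le\frac12$, equations (1) and (10) also give
$$f_\mu(z,x)\ge\tfrac34\nu\big(\alpha|z-\bar p|^2+\epsilon^2x^2\big),\qquad\tfrac34\nu\epsilon^2\le\omega_\mu\le\nu\epsilon^2. \tag{11}$$

The lookahead value of action $a$ at the hub is $\frac\gamma{12n}(\epsilon x-\frac{a\kappa}2\operatorname{Re}z)$, because the four loops cancel. So the greedy action is $a=-\operatorname{sign}(\operatorname{Re}z)$ whenever $\operatorname{Re}z\ne0$.

### C.3 The mean trajectory

Let $\mu_1$ play $a=+1$. Its fixed point is $(\frac12,0)$. Start there and follow $\dot\theta=\bar g_\mu(\theta)/\nu$. Run $M$ greedy phases of duration $L=\pi/\beta\le\pi$, and then a final greedy phase, which we observe for a duration $M$.

Put $\varrho=e^{-\alpha L}$, $a_j=(-1)^j$ and $Y_j=1+\varrho+\dots+\varrho^{j-1}$. We claim that the $j$-th greedy phase starts at $z=a_j(\frac12-Y_j)$. This holds for $j=1$. If it holds for $j$, then $-a_jz\ge\frac12$ at the start, so the greedy action is $a_j$. At time $\sigma$ into the phase,
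$$z(\sigma)=a_j\big(\tfrac12-Y_je^{-\lambda\sigma}\big),\qquad\dot x=-\epsilon^2x+\frac{\gamma\epsilon\kappa}2Y_je^{-\alpha\sigma}\sin\beta\sigma . \tag{12}$$
Since $e^{-\lambda L}=-\varrho$ and $Y_{j+1}=1+\varrho Y_j$, the claim follows for $j+1$.

The forcing term in (12) is nonnegative on $[0,L]$. Therefore the value $x_*$ of the third coordinate after $M$ phases satisfies
$$x_*\ge e^{-\epsilon^2ML}\,\frac{\gamma\epsilon\kappa\varrho}\beta\sum_{j=1}^MY_j .$$
Here $\epsilon^2ML\le\pi/4$ and $\varrho\ge\varrho^n\ge e^{-27\pi}$. For $j\le M$, (9) gives
$$Y_j\ge e^{-27\pi}\min\{j,n\}\ge e^{-27\pi}\frac{jn}{4M}.$$
Hence, for absolute constants $c',c''>0$,
$$x_*\ge c'\epsilon\kappa\,nM=\tfrac{c'}2\sqrt{nM}\ge c''\rho_K. \tag{13}$$

In the final phase, (12) gives
$$e^{\epsilon^2\sigma}x(\sigma)=x_*+\frac{\gamma\epsilon\kappa}2Y_{M+1}\int_0^\sigma e^{-(\alpha-\epsilon^2)u}\sin\beta u\,du\ \ge\ x_* .$$
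The integral is nonnegative because its exponential weight is non-increasing. So $x(\sigma)\ge e^{-1/4}x_*$ on $[0,M]$. Let $\bar\Theta$ be the time average of the trajectory over this interval, and let $S=M/\nu$. By (11) and $\epsilon^2=1/(4M)$,
$$f_K(\bar\Theta)\ge\frac{3e^{-1/2}}{16}\cdot\frac{x_*^2}S,\qquad\frac3{16}\le\omega_KS\le\frac14. \tag{14}$$

### C.4 From the mean trajectory to TD(0)

For $2\le k<K$, let $t_{k+1}$ be the least integer with $\nu\sum_{t_k\le t<t_{k+1}}\eta_t\ge L$. Let $T$ be the least integer with $\nu\sum_{t_K\le t<T}\eta_t\ge M$. We keep the MDP fixed and let $t_2\to\infty$.

Tsitsiklis and Van Roy (1997, Theorem 1) show that discounted TD(0) converges almost surely to its fixed point for a finite irreducible aperiodic chain, full-rank features, and stepsizes as in Theorem 4.3. Hence $\theta_{t_2}\to(\frac12,0)$ in probability.

Suppose that $\theta_{t_k}$ converges in probability to the corresponding point $\Theta_k$ of the mean trajectory. That point has $|\operatorname{Re}z|\ge\frac12$, so the greedy action is $a_{k-1}$ with probability tending to one. Work on this event, which is determined at time $t_k$.

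Consider the window $[t_k,t_{k+1}]$, or $[t_K,T]$ if $k=K$. Define the deterministic Euler scheme $\hat\theta_{t_k}=\Theta_k$ and $\hat\theta_{t+1}=\hat\theta_t+\eta_t\bar g_k(\hat\theta_t)$. The stepsizes in the window have a bounded sum and tend to zero. So the scheme is bounded and converges uniformly to the mean trajectory. With $h_t=g(\hat\theta_t,\cdot)-\bar g_k(\hat\theta_t)$,
$$\|\theta_t-\hat\theta_t\|\le\|\theta_{t_k}-\Theta_k\|+\Big\|\sum_{j=t_k}^{t-1}\eta_jh_j(Z_j)\Big\|+2\sum_{j=t_k}^{t-1}\eta_j\|\theta_j-\hat\theta_j\| .$$
Apply Lemma A.1, conditionally on $\mathcal F_{t_k}$, to the window viewed as a single first phase. The constant $H_1$ can be chosen independently of $t_2$, while $\tau(\sum_{t\ge t_k}\eta_t^2)^{1/2}\to0$. So the middle term tends to zero in probability, uniformly over the window. By Gronwall's inequality, so does $\|\theta_t-\hat\theta_t\|$.

By induction, this holds for all $2\le k\le K$. The stepsizes of the $m_K$ iterates omitted from the last average have a vanishing sum, so $S_{K,T}\to S$. In probability, $\bar\theta_{K,T}\to\bar\Theta$ and the third coordinate of $\theta_{t_K}$ tends to $x_*$. For large enough $t_2$, Theorem 4.3 follows from (13) and (14). ∎

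### C.5 Proof of Corollary 4.4

Add an action $0$ at the hub. It starts an excursion with probability $\xi/(2n)$, with a uniformly random sign and type, and otherwise stays at the hub.

Every stationary policy now leaves the hub with probability in $[\xi/(2n),1/(2n)]$ and has $|\bar p|\le\frac12$. So the mixing bound, (10) and (11) remain valid, with a policy-dependent $\nu$. Assumption 3.1 still holds with $R=2$.

For $a=\pm1$, let $\mu^a$ play $a$ with probability $\xi$ and $0$ otherwise. These two policies are at total variation distance $\xi$. They have the same $\nu$, and their mean signs are $a\vartheta/2$, where $\vartheta=1/(2-\xi)\in[\frac12,1]$.

Alternate between them, starting with $\mu^{+1}$. By (10), the mean trajectory is $(\vartheta z,\vartheta^2x)$, where $(z,x)$ is the trajectory of Section C.3. So $x_*$ is replaced by $\vartheta^2x_*\ge x_*/4$, and the argument of Section C.4 applies. ∎
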